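\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathfrak D}
\newcommand{\Dbar}{\overline{\mathfrak D}}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathbb E}

\title{Beyond Lifts: A Restriction Proof of the\\ Quotient Exploration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many repairs of a model reduce to the same core, a measure of exploration
should ignore how probability is divided among them.
\citet{gong2026} prove that the measures with this property are exactly the
functionals of the induced core distribution.
We prove their theorem in full from one identity: a core distribution, read as a
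policy, is its own core distribution.
The quotient functional is then a restriction of the original one, so no lift,
surjectivity lemma or well-definedness check is needed.
The theorem is elementary and the canonical-form idea is classical, so the
simplification is a modest one.
We also give a direct proof of their finite-sample bound for the kernel R\'enyi
estimator, which lowers the bound from $22.4$ to $1.28$ at their training settings.
\end{abstract}

\section{Introduction}

A policy that proposes repairs to a scientific model may express one hypothesis in
many ways. For genome-scale metabolic models, \citet{gong2026} address this by
reducing each repair to a canonical \emph{core} and rewarding diversity among cores.
Their main theorem (Theorem~4.1 of that paper) supports this design. An exploration
functional is unaffected by redistribution within cores exactly when it is a function
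of the core distribution.

Their proof keeps policies and core distributions in two separate simplices. It lifts
each core distribution to a policy, deduces that marginalization is surjective,
defines the quotient functional through a lift, and checks that the choice of lift is
immaterial. Surjectivity then gives uniqueness.
This suggests a question: \textit{Does the quotient functional need to be constructed
at all?}

It does not, because \emph{a core distribution is already a policy}. The original
functional can be evaluated on it directly, and invariance says that this gives the
right value.

This note contributes two proofs:
\begin{itemize}
\item \textbf{Factorization by Restriction:}
We derive necessity, sufficiency and uniqueness in the main theorem, for an arbitrary
core map, using only the identity $q_q=q$ (Theorem~\ref{thm:main}).
\item \textbf{A Direct Finite-Sample Bound:}
We prove a stronger form of Theorem~B.9 of \citet{gong2026} without the Hoeffding
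decomposition (Theorem~\ref{thm:bias}). This is independent of the main theorem.
\end{itemize}

\section{Background and Related Work}

\textbf{Factorization through a quotient.}
A function factors through a map exactly when it is constant on the fibers, and the
factor is unique when the map is onto. This is a textbook exercise; see, for example,
\citet{wodzicki2012}. The usual solution defines the factor on fibers and checks that
it is well defined. A second solution composes with a right inverse, as for split
coequalizers \citep[\S VI.6]{maclane1998}.
\citet{gong2026} follow the first route, and record the formula given by the second in
their Remark~B.5. Applied to policies, both routes need a lift of every core
distribution. We regard marginalization as a projection of one simplex onto a face,
so that every core distribution is its own lift.

\textbf{Invariants and canonical forms.}
The idea of recovering an invariant from its values on canonical forms is not ours.
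It appears as the replacement property of cross-sections in invariant theory
\citep[\S3.2]{hubert2005} and as the extension theorem of
\citet[Theorem~2.13]{kammar2026}.
The closest argument is that of \citet[Lemma~E.2]{ma2024}, who factor a
group-invariant function through a canonicalization by taking the factor to be the
function itself. Those works concern group actions. Our observation is that $q_\pi$
is a canonical form of the policy $\pi$, so the same idea applies here with no group.

\textbf{Variance bounds.}
The two variance inequalities in Appendix~\ref{app:bias} are due to
\citet{hoeffding1948} and \citet{bhatia2000}. We reprove both by familiar positivity
arguments and claim neither as new.

\section{Preliminaries and Problem Formulation}
\label{sec:setup}

\textbf{Repairs and cores.}
Let $\F$ be a finite nonempty set of repairs and let $\kappa:\F\to\F$ be any map. Its
image $\M$ is the set of \emph{cores}, and $\Omega_m=\kappa^{-1}(m)$ is the
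\emph{class} of $m\in\M$. This covers every verifier-preserving map $\kappa_y$ of
\citet{gong2026}. Write $\Delta(S)$ for the probability distributions on a finite
set $S$. A \emph{policy} $\pi\in\Delta(\F)$ has the \emph{core distribution}
$q_\pi\in\Delta(\M)$ given by
\[
q_\pi(m)=\sum_{E\in\Omega_m}\pi(E).
\]
We read each $q\in\Delta(\M)$ as a policy that vanishes outside $\M$. Thus
$\Delta(\M)$ is a face of $\Delta(\F)$.

\textbf{Invariance.}
An \emph{exploration functional} is any function $\D:\Delta(\F)\to\mathbb R$.
Following Appendix~B.2 of \citet{gong2026}, we call it \emph{invariant to within-core
redistribution} if $q_\pi=q_{\pi'}$ implies $\D(\pi)=\D(\pi')$.

\section{Methodology}

\subsection{Quotient Exploration by Restriction}

\textbf{The quotient functional is the original functional on a face.}
The first two sentences below are the main theorem of \citet{gong2026}, together with
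the uniqueness proved in their appendix.

\begin{theorem}[Factorization by restriction]
\label{thm:main}
A functional $\D$ is invariant to within-core redistribution if and only if there is
$\Dbar:\Delta(\M)\to\mathbb R$ with $\D(\pi)=\Dbar(q_\pi)$ for all
$\pi\in\Delta(\F)$. Such a $\Dbar$ is unique. If every core belongs to its own class,
then $\Dbar$ is the restriction of $\D$ to $\Delta(\M)$.
\end{theorem}

The reason is that passing from $\pi$ to $q_\pi$ moves the mass of each class onto
its core. This is itself a within-core redistribution, so an invariant functional
satisfies
\begin{equation}
\D(\pi)=\D(q_\pi).
\label{eq:test}
\end{equation}
The full proof is in Appendix~\ref{app:main}. For the canonicalizer of
\citet{gong2026}, every core does belong to its own class (Appendix~\ref{app:alg}).
For any other map, renaming the classes makes this true.

\subsection{Finite-Sample Estimation with R\'enyi Kernels}

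\textbf{The estimation bias is of order $e^{1/h}/L$.}
Fix $h>0$ and a symmetric kernel $k:\M\times\M\to[e^{-1/h},1]$. The kernel
$\exp(-(1-J)/h)$ of \citet{gong2026}, where $J\in[0,1]$ is Jaccard similarity, is an
example. For independent draws $m_1,m_2,\dots$ from $q\in\Delta(\M)$ and $L\ge2$, set
\[
V=\Ex\,k(m_1,m_2),\qquad H_{2,k}(q)=-\log V,\qquad
\widehat V=\binom L2^{-1}\sum_{1\le i<j\le L}k(m_i,m_j).
\]

\begin{theorem}[Finite-group bias]
\label{thm:bias}
For every $q$ and every $L\ge2$, we have $\Ex\widehat V=V$ and
\[
0\le\Ex[-\log\widehat V]-H_{2,k}(q)
\le\frac{(e^{1/(2h)}-1)^2}{L}
\le\frac{(e^{1/h}-1)^2}{4L}.
\]
\end{theorem}

The last expression is the bound of \citet{gong2026}. At their settings $h=1/4$ and
$L=32$ it is about $22.4$, which exceeds the trivial bound $1/h=4$. The new bound is
about $1.28$. The proof is in Appendix~\ref{app:bias}.

\section{Case Study}

Take two edits $a$ and $b$, where $a$ changes the verifier's outcome and $b$ never
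does. The repairs $\varnothing,\{b\},\{a\},\{a,b\}$ have cores
$\varnothing,\varnothing,\{a\},\{a\}$. In this order,
\[
\pi=(p_1,p_2,p_3,p_4)\quad\longmapsto\quad q_\pi=(p_1+p_2,\,0,\,p_3+p_4,\,0),
\]
and applying the map again changes nothing. Action entropy fails \eqref{eq:test},
since the uniform policy has entropy $\log4$ and its image has entropy $\log2$.
Quotient entropy, which is action entropy evaluated at $q_\pi$, satisfies it.

\section{Conclusion}

Once each class is named by one of its members, passing to the core distribution is a
projection of the policy simplex. The invariant functionals are those that the
projection leaves unchanged, and their quotient functionals are their restrictions.
Appendix~\ref{app:limits} discusses the extent of this simplification.

\appendix

\section{Algorithm Details of the Core Map}
\label{app:alg}

Algorithm~1 of \citet{gong2026} deletes edits one at a time while preserving the
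deterministic verifier's outcome, and stops when no such deletion remains. Restarted
on its output $m$, it has the same outcome to preserve and finds nothing to delete.
Hence $\kappa_y(m)=m$, that is, $m\in\Omega_m$. So the restriction formula holds for
their map without renaming. The proof below does not depend on this fact.

\section{Theoretical Details}

\subsection{Theory of Factorization by Restriction}
\label{app:main}

\textbf{Notation and setup.} We use only the definitions of Section~\ref{sec:setup}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Renaming the classes only relabels the coordinates of $q_\pi$. So we may assume that
each class is named by one of its members, $m\in\Omega_m$. Then $m$ is the only core
in $\Omega_m$, and therefore
\begin{equation}
q_q=q\qquad\text{for all }q\in\Delta(\M).
\label{eq:fix}
\end{equation}

\textbf{\emph{Sufficiency and uniqueness.}}
If $\D(\pi)=\Dbar(q_\pi)$ for all $\pi$, then equal core distributions give equal
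values of $\D$. Taking $\pi=q$ gives $\Dbar(q)=\D(q)$ by \eqref{eq:fix}.

\textbf{\emph{Necessity.}}
By \eqref{eq:fix}, the policies $\pi$ and $q_\pi$ have the same core distribution.
So an invariant $\D$ satisfies $\D(\pi)=\D(q_\pi)$, and its restriction serves as
$\Dbar$.
\end{proof}

\begin{remark}[Regularity]
Restriction to a face preserves continuity, convexity and concavity, and so does
composition with the linear map $\pi\mapsto q_\pi$. An invariant $\D$ therefore has
one of these properties exactly when $\Dbar$ does. This includes the preservation
statement in Remark~B.5 of \citet{gong2026}.
\end{remark}

\begin{remark}[Single transfers suffice]
One might take ``redistribution'' to mean a single transfer of mass between two
repairs in one class. Finitely many such transfers turn $\pi$ into $q_\pi$, so
\eqref{eq:test} and the theorem hold under this reading too.
\end{remark}

\textbf{Scope of the result.}
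The proof assumes no regularity of $\D$ and no property of the verifier. It applies
unchanged to functionals with values in any set.

\subsection{Bias of Kernel R\'enyi Estimation}
\label{app:bias}

\textbf{Notation and setup.}
Put $a=e^{-1/h}$, $Z_{ij}=k(m_i,m_j)-V$, $\sigma^2=\Ex Z_{12}^2$ and
$\tau=\Ex[Z_{12}Z_{13}]$. The $Z_{ij}$ with $i\ne j$ have mean zero, and those with
disjoint index pairs are independent. The sequence of draws is infinite, so $m_3$ and
$m_4$ are defined even when $L<4$.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Linearity gives $\Ex\widehat V=V$. Next,
\begin{align*}
0&\le\Ex(Z_{12}-Z_{23}+Z_{34}-Z_{41})^2=4\sigma^2-8\tau,\\
0&\le\Ex\bigl[(1-k(m_1,m_2))(k(m_1,m_2)-a)\bigr]=(1-V)(V-a)-\sigma^2.
\end{align*}
Each pair in $\{1,\dots,L\}$ shares exactly one index with $2(L-2)$ other pairs, so
\[
\operatorname{Var}\widehat V=\frac{\sigma^2+2(L-2)\tau}{\binom L2}
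\le\frac{2\sigma^2}{L}\le\frac{2(1-V)(V-a)}{L}.
\]
For $x\in[a,1]$, every $s$ between $x$ and $V$ is at least $a$. Hence
\[
0\le\log\frac Vx+\frac{x-V}{V}=\int_V^x\frac{s-V}{sV}\,ds\le\frac{(x-V)^2}{2aV}.
\]
Set $x=\widehat V$ and take expectations. The linear term vanishes, and
$V+a/V\ge2\sqrt a$ gives
\[
0\le\Ex\log\frac{V}{\widehat V}\le\frac{(1-V)(V-a)}{LaV}
=\frac{1+a-V-a/V}{La}\le\frac{(1-\sqrt a)^2}{La}=\frac{(e^{1/(2h)}-1)^2}{L}.
\]
The last inequality of the theorem follows from $0\le u-1\le(u^2-1)/2$ with
$u=e^{1/(2h)}$.
\end{proof}

\section{Limitations and Future Work}
\label{app:limits}

\textbf{Limitations.}
Our proof of Theorem~\ref{thm:main} has fewer steps than that of \citet{gong2026},
the only earlier proof of this statement that we know. It also avoids the separate
lift that the textbook criterion needs for uniqueness. It is, however, an instance of
the classical canonical-form argument, and we do not claim to have shortened that
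argument in the abstract.
When some core lies outside its own class, the renaming uses the same finite choice of
representatives as the original proof. The restriction formula can fail without it: if
$\kappa$ swaps two repairs, every functional is invariant, but \eqref{eq:test} need
not hold.
Like the original theorem, ours concerns the whole simplex. A parametric family, such
as product Bernoulli policies, may contain $\pi$ without containing $q_\pi$.

\textbf{Future work.}
We have not determined the optimal dependence on $h$ in Theorem~\ref{thm:bias}.

\end{document}
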